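# A Short Proof of Multi-Layer Feature Reduction for Tree Structured Group Lasso via Signed Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured group Lasso (TGL) selects features through a penalty on nested groups. The multi-layer feature reduction rule (MLFre) of Wang and Ye certifies, before TGL is solved, that certain groups vanish in the solution. Its original derivation recovers a subgradient at every node by hierarchical projection, and then solves a nonconvex maximization problem in four cases. In this paper, we prove the same theorem, with the same test and a closed form for it, using one scalar per node: a signed distance written as a maximum over unit vectors. Deleting a group from a solution shows that this scalar is at least the weight of the group whenever the group is active. Exchanging two maxima solves the nonconvex problem. Splitting a unit vector among the children of a node evaluates the scalar. The proof is self-contained and needs neither the hierarchical projection nor the recovery of subgradients.

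## 1 Introduction

Tree structured group Lasso (TGL) [5, 15] is a regression model for features that are organized in a hierarchy. Each node of a given tree is a group of features, and the penalty is a weighted sum of the Euclidean norms of these groups. The proximal operator of the penalty can be computed in one pass over the tree [4, 7]. Even so, solving TGL for many parameter values is expensive when the features are numerous.

*Screening* lowers this cost by removing features that provably have zero coefficients. Examples include SAFE [2], Sasvi [8] and EDPP [11] for Lasso, and TLFre [12] and the gap safe rules [9] for sparse group Lasso. Ndiaye, Fercoq and Salmon [10] express screening tests through support functions on unit vectors, for penalties that are separable across the tested groups. For overlapping groups, Lee and Xing [6] test a group by means of the groups it contains, and evaluate an upper bound on their test. Bai, Poon and Liang [1, Proposition 3.7] give a sign argument for the weaker condition that ignores the contained groups. For trees of arbitrary depth, Wang and Ye [13] obtain a rule, MLFre, whose test value has an exact closed form. Their main result is [13, Theorem 14], with the values supplied by [13, Theorems 12 and 13]. We know of no other proof of this full result.

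The derivation in [13] faces two difficulties. First, the optimality condition reveals only the sum of the subgradients at the nodes, and a hierarchical projection is developed to take this sum apart. We leave the sum intact and compare the solution with the vector obtained by deleting one group (Section 4). Second, the test maximizes the distance to a convex set over a ball, and the answer depends on where the center lies relative to the set. We use the *signed* distance, whose maximum over a ball is always its value at the center plus the radius (Section 5). A scalar recursion evaluates it (Section 3). Section 6 compares the two derivations and recovers the original formulas. Complete proofs are in the supplement, which follows the references.

Several ingredients are due to others. The signed distance to a convex set and its support function formula are classical [3], and their use here is close in spirit to [10]. The sufficient condition that follows from Lemmas 2 and 5 is stated in [6, 13]. The two-level case of the closed form is in [12]. The positive part of our recursion is the recursion for norms behind the proximal algorithms [4, 7]. The ball in Section 5.1 is that of [11, 13], and our proof of it uses the variational inequalities of [8] and the half-spaces of [14]. Our contribution is the short route to the full theorem, through the deletion argument and the signed recursion.

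**Notation**: We write $\|\cdot\|$ for the Euclidean norm and $[p]=\{1,\dots,p\}$. The symbol $\subset$ means strict inclusion. For $G\subseteq[p]$, the vector $\mathbf u_G\in\mathbb R^p$ agrees with $\mathbf u$ on $G$ and is zero elsewhere. Let $\mathcal H_G$ be the space of vectors supported in $G$, and $\mathcal U_G$ its unit sphere. The spectral norm of the columns of $\mathbf X$ indexed by $G$ is $\|\mathbf X_G\|_2$. We put $a_+=\max(a,0)$, entrywise for vectors. The projection $\mathbf P_{\mathcal C}(\mathbf z)$ onto a nonempty closed convex set $\mathcal C$ is the unique $\mathbf q\in\mathcal C$ with $\langle\mathbf z-\mathbf q,\mathbf q'-\mathbf q\rangle\le0$ for all $\mathbf q'\in\mathcal C$.

## 2 Basics

We begin with the model and its optimality condition.

**Definition 1.** [7] *An index tree is a rooted tree whose nodes are nonempty subsets of $[p]$. Its root is $R=[p]$, and the children of each node are pairwise disjoint proper subsets of that node.*

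Thus the nodes $K\subset G$ are exactly the descendants of $G$. Given weights $w_G>0$, data $\mathbf X\in\mathbb R^{N\times p}$ and $\mathbf y\in\mathbb R^N$, and $\lambda>0$, the problem is

$$\min_\beta\ \tfrac12\|\mathbf y-\mathbf X\beta\|^2+\lambda\phi(\beta),\qquad \phi(\beta)=\sum_G w_G\|\beta_G\|. \tag{TGL}$$

Since $\phi$ is a norm, solutions exist. Let $\beta^*=\beta^*(\lambda)$ be any one of them, and put

$$\theta^*=\theta^*(\lambda)=\frac{\mathbf y-\mathbf X\beta^*}{\lambda},\qquad \mathcal F=\{\theta:\langle\mathbf X^T\theta,\mathbf u\rangle\le\phi(\mathbf u)\text{ for all }\mathbf u\}.$$

The first-order optimality condition $\mathbf X^T\theta^*\in\partial\phi(\beta^*)$ reads

$$\phi(\mathbf u)\ge\phi(\beta^*)+\langle\mathbf X^T\theta^*,\mathbf u-\beta^*\rangle\quad\text{for all }\mathbf u. \tag{1}$$

Taking $\mathbf u=0$ and $\mathbf u=2\beta^*$, and substituting the result back into (1), we get

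$$\langle\mathbf X^T\theta^*,\beta^*\rangle=\phi(\beta^*),\qquad\theta^*\in\mathcal F. \tag{2}$$

Consequently, for every $\theta\in\mathcal F$,

$$\langle\mathbf y/\lambda-\theta^*,\theta-\theta^*\rangle=\tfrac1\lambda\big(\langle\mathbf X^T\theta,\beta^*\rangle-\phi(\beta^*)\big)\le0. \tag{3}$$

So $\theta^*(\lambda)=\mathbf P_{\mathcal F}(\mathbf y/\lambda)$. This is the dual optimum of [13], and it does not depend on the choice of $\beta^*$.

## 3 Evaluating the Signed Distances via a Scalar Recursion

MLFre is stated in terms of the following objects, defined for each node $G$:

$$\mathcal B_G=\{\zeta\in\mathcal H_G:\|\zeta\|\le w_G\},\qquad \mathcal C_G=\sum_{K\subset G}\mathcal B_K,\qquad \mathbf S_G(\mathbf z)=\mathbf z_G-\mathbf P_{\mathcal C_G}(\mathbf z_G).$$

For a leaf, $\mathcal C_G=\{0\}$ and $\mathbf S_G(\mathbf z)=\mathbf z_G$. Maximizing over each ball separately shows that the support function of the compact convex set $\mathcal C_G$ is

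$$\psi_G(\mathbf u):=\max_{\mathbf q\in\mathcal C_G}\langle\mathbf q,\mathbf u\rangle=\sum_{K\subset G}w_K\|\mathbf u_K\|.$$

We define the *signed distance* by

$$m_G(\mathbf z)=\max_{\mathbf u\in\mathcal U_G}\ \{\langle\mathbf z,\mathbf u\rangle-\psi_G(\mathbf u)\}. \tag{4}$$

It depends only on $\mathbf z_G$, and its positive part is the ordinary distance to $\mathcal C_G$.

**Lemma 2.** *We have $\|\mathbf S_G(\mathbf z)\|=m_G(\mathbf z)_+$. If $\mathbf S_G(\mathbf z)\ne0$, the maximum in (4) is attained at $\mathbf S_G(\mathbf z)/\|\mathbf S_G(\mathbf z)\|$.*

To evaluate (4), it is convenient to have the children of a node cover it.

**Definition 3.** [13] *If the children of a non-leaf node $G$ do not cover $G$, the remaining indices form a virtual child of $G$. It is a leaf of weight zero.*

Virtual children change none of $\phi$, $\mathcal C_G$ and $\psi_G$. They are not themselves screened.

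**Lemma 4.** *For a leaf $G$, we have $m_G(\mathbf z)=\|\mathbf z_G\|$. For any other node, let $\mathbf a$ have the entries $a_K=m_K(\mathbf z)-w_K$, where $K$ runs over the children of $G$, the virtual one included. Then*

$$m_G(\mathbf z)=\begin{cases}\|\mathbf a_+\|,&\text{if }\max_K a_K>0,\\ \max_K a_K,&\text{otherwise.}\end{cases} \tag{5}$$

With virtual children included, every non-leaf node has at least two children, so there are fewer than $2p$ nodes. One pass from the leaves to the root therefore computes every $m_G(\mathbf z)$ in $O(p)$ operations.

## 4 A Screening Condition Obtained by Deleting One Group

Setting $\beta^*_G$ to zero removes the penalty terms of $G$ and its descendants, and increases no other term. Together with (1), this gives the following lemma.

**Lemma 5.** *If $[\beta^*(\lambda)]_G\ne0$, then $m_G(\mathbf X^T\theta^*(\lambda))\ge w_G$.*

The vector $\theta^*(\lambda)$ is unknown at the time of screening. As in [2, 13], we enclose it in a ball and apply the test to the worst case.

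### 4.1 The Starting Value of the Regularization Parameter

Let

$$\lambda_{\max}=\max_{\|\mathbf u\|=1}\frac{\langle\mathbf X^T\mathbf y,\mathbf u\rangle}{\phi(\mathbf u)}.$$

We assume $\lambda_{\max}>0$, as otherwise there is no parameter value to screen. By definition, $\mathbf y/\lambda\in\mathcal F$ if and only if $\lambda\ge\lambda_{\max}$, so this is the threshold used in [13]. Since $\theta^*(\lambda)=\mathbf P_{\mathcal F}(\mathbf y/\lambda)$, we have

$$\theta^*(\lambda_{\max})=\mathbf y/\lambda_{\max},\qquad \beta^*(\lambda)\neq0\ \text{ for }\lambda<\lambda_{\max}. \tag{6}$$

On unit vectors, $\langle\mathbf X^T\mathbf y/\lambda_{\max},\mathbf u\rangle-\phi(\mathbf u)$ has maximum zero, and $\phi(\mathbf u)=w_R+\psi_R(\mathbf u)$. Hence

$$m_R(\mathbf X^T\mathbf y/\lambda_{\max})=w_R. \tag{7}$$

## 5 The Multi-Layer Feature Reduction Theorem

Section 5.1 gives the ball, Section 5.2 computes the worst case, and Section 5.3 states the rule.

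### 5.1 A Ball Containing the Dual Optimum

For $0<\lambda<\bar\lambda\le\lambda_{\max}$, write $\bar\theta=\theta^*(\bar\lambda)$. Following [13], define

$$\mathbf n=\begin{cases}\mathbf y/\bar\lambda-\bar\theta,&\text{if }\bar\lambda<\lambda_{\max},\\ \mathbf X\mathbf S_R(\mathbf X^T\mathbf y/\lambda_{\max}),&\text{if }\bar\lambda=\lambda_{\max},\end{cases}$$

$$\mathbf r=\frac{\mathbf y}{\lambda}-\bar\theta,\qquad \mathbf r^\perp=\mathbf r-\frac{\langle\mathbf r,\mathbf n\rangle}{\|\mathbf n\|^2}\mathbf n,\qquad \mathbf o=\bar\theta+\tfrac12\mathbf r^\perp.$$

**Lemma 6.** *We have $\mathbf n\ne0$ and $\|\theta^*(\lambda)-\mathbf o\|\le\frac12\|\mathbf r^\perp\|$.*

### 5.2 Solving the Nonconvex Problem by Exchanging Two Maxima

For a node $G$, let

$$\mathbf c=[\mathbf X^T\mathbf o]_G,\qquad \gamma_G=\tfrac12\|\mathbf r^\perp\|\|\mathbf X_G\|_2,\qquad \Xi_G=\{\zeta\in\mathcal H_G:\|\zeta-\mathbf c\|\le\gamma_G\}.$$

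The test value of MLFre [13, Eqs. (19) and (20)], for leaves and non-leaves alike, is

$$s_G(\lambda,\bar\lambda)=\max_{\zeta\in\Xi_G}\|\mathbf S_G(\zeta)\|. \tag{8}$$

One formula covers every position of $\mathbf c$.

**Theorem 7.** *For every node $G$, we have $s_G(\lambda,\bar\lambda)=\big(m_G(\mathbf X^T\mathbf o)+\gamma_G\big)_+$.*

### 5.3 The Screening Rule

We can now state the theorem of Wang and Ye, with its test in closed form.

**Theorem 8.** *Let $\lambda_{\max}=\lambda_0>\lambda_1>\dots>\lambda_{\mathcal K}>0$. For $0\le k<\mathcal K$, obtain $\theta^*(\lambda_k)$ from any solution at $\lambda_k$, and form $\mathbf o$ and $\gamma_G$ with $(\lambda,\bar\lambda)=(\lambda_{k+1},\lambda_k)$. Then, for every node $G$ of the index tree and every solution $\beta^*(\lambda_{k+1})$,*

$$s_G(\lambda_{k+1},\lambda_k)<w_G\ \Longrightarrow\ [\beta^*(\lambda_{k+1})]_G=0. \tag{MLFre}$$

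*The hypothesis is equivalent to $m_G(\mathbf X^T\mathbf o)+\gamma_G<w_G$, where $m_G$ is computed by Lemma 4.*

**Remark 1.** The theorem also holds for several trees whose roots partition $[p]$, as in [13, Remark 3]. It suffices to let $R$ be a root satisfying (7). To find one, put $\mathbf z=\mathbf X^T\mathbf y/\lambda_{\max}$ and choose $\mathbf u\ne0$ with $\langle\mathbf z,\mathbf u\rangle=\phi(\mathbf u)$. The numbers $\langle\mathbf z,\mathbf u_R\rangle-\phi(\mathbf u_R)$ are nonpositive and sum to zero over the roots. Hence any root with $\mathbf u_R\ne0$ satisfies (7), and the proofs are unchanged.

## 6 Comparison with the Original Derivation

### 6.1 The Steps of the Two Proofs

Table 1 compares our argument with the chain of results stated in the main text of [13]. We have not consulted the supplement of that paper.

Table 1: The steps leading to MLFre.

| Task | In [13] | Here |
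|---|---|---|
| Condition for a zero group | Recovery of all node subgradients from the hierarchical projection (Theorem 6) | One substitution in (1) |
| Distance to $\mathcal C_G$ | Splitting of projections onto sums of sets (Lemmas 3 and 4, Algorithm 1, Theorem 5) | A linear function maximized over nonnegative unit vectors |
| Worst case over the ball | Four cases using relative interiors and paths, and a fifth for leaves (Lemma 11, Theorems 12 and 13) | One exchange of maxima |
| Ball for the dual optimum | Lagrangian dual and normal cones (Theorems 2, 7 and 9) | The same geometry, derived from (1) |

### 6.2 Recovering the Original Formulas

Nothing in this subsection is needed for Theorem 8. Its purpose is to check that the formulas printed in [13] are covered as well.

With input $\mathbf z$, the hierarchical projection [13, Algorithm 1] computes, from the leaves upward,

$$\mathbf x^G=\mathbf z_G-\sum_{K\subset G}\mathbf v^K,\qquad\mathbf v^G=\mathbf P_{\mathcal B_G}(\mathbf x^G).$$

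Define the smallest path sum

$$D_G=\min_{L}\ \sum_{K:\,L\subseteq K\subset G}\big(w_K-\|\mathbf v^K\|\big), \tag{9}$$

where $L$ runs over the leaves contained in $G$, virtual ones included. If $G$ is a leaf, then $D_G=0$.

**Proposition 9.** *For every node $G$, we have $\mathbf x^G=\mathbf S_G(\mathbf z)$ and $D_G=(-m_G(\mathbf z))_+$.*

Taking $\mathbf z=\mathbf X^T\mathbf o$, we obtain from Lemma 2 and Theorem 7 that

$$s_G=\big(\|\mathbf x^G\|-D_G+\gamma_G\big)_+.$$

For a leaf this is $\|\mathbf c\|+\gamma_G$, which is [13, Theorem 13]. The four cases of [13, Theorem 12] read as follows.

- (i) If $\mathbf c\notin\mathcal C_G$, then $m_G(\mathbf c)>0$ and $D_G=0$, so $s_G=\|\mathbf x^G\|+\gamma_G$.
- (ii) If $\mathbf c\in\mathcal C_G$ and $G$ has a virtual child, that child gives $D_G=0$, so $s_G=\gamma_G$.
- (iii.a) If $\mathbf c$ is on the relative boundary of $\mathcal C_G$, a supporting hyperplane gives $\mathbf u\in\mathcal U_G$ with $\langle\mathbf c,\mathbf u\rangle=\psi_G(\mathbf u)$. Then $m_G(\mathbf c)=0$, so $s_G=\gamma_G$.
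- (iii.b) If $\mathbf c$ is in the relative interior of $\mathcal C_G$, then $\mathbf x^G=0$, so $s_G=(\gamma_G-D_G)_+$.

**Remark 2.** Two printed formulas differ slightly from these exact values. Theorem 8 shows that the rule is safe with the printed formulas too.

In case (i), [13] has $\|\mathbf v^G\|=\min(\|\mathbf x^G\|,w_G)$ in place of $\|\mathbf x^G\|$. The two differ only when $\|\mathbf x^G\|>w_G$, and then neither test discards $G$.

In case (iii.b), [13] takes the minimum in (9) over all descendants rather than over leaves. This can only increase the test value, so every node it discards is also discarded by (MLFre). The increase can be strict. Take $G=\{1,2,3,4\}$ with children $\{1,2\}$ and $\{3,4\}$, singleton leaves and unit weights. For $\mathbf c=0$ and $\gamma_G=3$, the maximum (8) is $1$, while the printed formula gives $2$.

## 7 Conclusion

We have proved the MLFre theorem for arbitrary index trees, positive weights and data, with the original ball and the exact test value. The proof reads the maximum (4) in three ways: at the direction of an active group, over a ball of arguments, and child by child. The residual norms of the hierarchical projection and the smallest path sums turn out to be the positive and negative parts of this one number.

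## Supplement

Sections A–F prove the main theorem. Section G serves only the comparison in Section 6.2.

### A Proof of Lemma 2

Let $\mathbf q=\mathbf P_{\mathcal C_G}(\mathbf z_G)$ and $\mathbf S=\mathbf z_G-\mathbf q$. For $\mathbf u\in\mathcal U_G$,

$$\langle\mathbf z,\mathbf u\rangle-\psi_G(\mathbf u)\le\langle\mathbf z_G-\mathbf q,\mathbf u\rangle\le\|\mathbf S\|.$$

This settles the case $\mathbf S=0$. Otherwise, the characterization of the projection gives $\psi_G(\mathbf S)=\langle\mathbf q,\mathbf S\rangle$, so both inequalities are equalities at $\mathbf u=\mathbf S/\|\mathbf S\|$. ∎

### B Proof of Lemma 4

For a leaf, $\psi_G=0$ and the claim is the Cauchy–Schwarz inequality. Otherwise the children $K$ partition $G$. The elements of $\mathcal U_G$ are then exactly the sums $\mathbf u=\sum_Kt_K\mathbf e^K$ with $\mathbf e^K\in\mathcal U_K$, $\mathbf t\ge0$ and $\|\mathbf t\|=1$. For such a sum,

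$$\langle\mathbf z,\mathbf u\rangle-\psi_G(\mathbf u)=\sum_Kt_K\big(\langle\mathbf z,\mathbf e^K\rangle-\psi_K(\mathbf e^K)-w_K\big).$$

Maximizing over each $\mathbf e^K$ gives $m_G(\mathbf z)=\max\{\langle\mathbf t,\mathbf a\rangle:\mathbf t\ge0,\ \|\mathbf t\|=1\}$.

If $\mathbf a_+\ne0$, then $\langle\mathbf t,\mathbf a\rangle\le\langle\mathbf t,\mathbf a_+\rangle\le\|\mathbf a_+\|$, with equality at $\mathbf t=\mathbf a_+/\|\mathbf a_+\|$. If $\mathbf a\le0$, then $\sum_Kt_K\ge1$ gives $\langle\mathbf t,\mathbf a\rangle\le\max_Ka_K$, with equality at a coordinate vector. ∎

### C Proof of Lemma 5

Put $\mathbf u=\beta^*-\beta^*_G$. Then $\mathbf u_K=0$ for $K\subseteq G$, and $\|\mathbf u_K\|\le\|\beta^*_K\|$ for every other node $K$. By (1),

$$\langle\mathbf X^T\theta^*,\beta^*_G\rangle\ge\phi(\beta^*)-\phi(\mathbf u)\ge w_G\|\beta^*_G\|+\psi_G(\beta^*_G).$$

So the unit vector $\beta^*_G/\|\beta^*_G\|$ gives a value of at least $w_G$ in (4). ∎

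### D Proof of Lemma 6

We first show that there is a vector $\mathbf b\ne0$ with

$$\mathbf n=\mathbf X\mathbf b,\qquad\langle\mathbf n,\bar\theta\rangle=\phi(\mathbf b)>0. \tag{10}$$

If $\bar\lambda<\lambda_{\max}$, take $\mathbf b=\beta^*(\bar\lambda)/\bar\lambda$ and use (2) and (6). If $\bar\lambda=\lambda_{\max}$, take $\mathbf b=\mathbf S_R(\mathbf X^T\bar\theta)$. Then (6), (7) and Lemma 2 give $\|\mathbf b\|=w_R>0$ and $\langle\mathbf X^T\bar\theta,\mathbf b\rangle=\psi_R(\mathbf b)+w_R\|\mathbf b\|=\phi(\mathbf b)$. This proves (10), and in particular $\mathbf n\ne0$.

Since $\mathbf y/\bar\lambda-\bar\theta$ is $\mathbf n$ or $0$, we have $\langle\mathbf n,\mathbf y/\bar\lambda\rangle\ge\langle\mathbf n,\bar\theta\rangle>0$. As $\lambda<\bar\lambda$, it follows that $\langle\mathbf r,\mathbf n\rangle>0$.

Put $\mathbf d=\theta^*(\lambda)-\bar\theta$. From $\theta^*(\lambda)\in\mathcal F$ and (10) we get $\langle\mathbf n,\mathbf d\rangle\le0$. Now (3) with $\theta=\bar\theta$ yields

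$$\|\mathbf d\|^2\le\langle\mathbf r,\mathbf d\rangle=\langle\mathbf r^\perp,\mathbf d\rangle+\frac{\langle\mathbf r,\mathbf n\rangle}{\|\mathbf n\|^2}\langle\mathbf n,\mathbf d\rangle\le\langle\mathbf r^\perp,\mathbf d\rangle.$$

Completing the square gives $\|\mathbf d-\frac12\mathbf r^\perp\|\le\frac12\|\mathbf r^\perp\|$. ∎

### E Proof of Theorem 7

For $\mathbf u\in\mathcal U_G$, the maximum of $\langle\zeta,\mathbf u\rangle$ over $\Xi_G$ is $\langle\mathbf c,\mathbf u\rangle+\gamma_G$. Hence

$$\max_{\zeta\in\Xi_G}m_G(\zeta)=\max_{\mathbf u\in\mathcal U_G}\max_{\zeta\in\Xi_G}\{\langle\zeta,\mathbf u\rangle-\psi_G(\mathbf u)\}=m_G(\mathbf c)+\gamma_G.$$

Take positive parts and apply Lemma 2. ∎

### F Proof of Theorem 8

By Lemma 6, the vector $\zeta=[\mathbf X^T\theta^*(\lambda_{k+1})]_G$ lies in $\Xi_G$. If $[\beta^*(\lambda_{k+1})]_G\ne0$, then Lemmas 2 and 5 give

$$s_G(\lambda_{k+1},\lambda_k)\ge\|\mathbf S_G(\zeta)\|\ge m_G(\zeta)\ge w_G.$$

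This is the contrapositive of (MLFre). The equivalent form of the test follows from Theorem 7, because $w_G>0$. ∎

### G Proof of Proposition 9

Write $m_G=m_G(\mathbf z)$. We show by induction from the leaves that $\|\mathbf x^G\|=(m_G)_+$ and $D_G=(-m_G)_+$. Both hold at a leaf.

At any other node, $\mathbf x^G=\sum_K(\mathbf x^K-\mathbf v^K)$, with $K$ running over the children. The summands have disjoint supports and norms $(\|\mathbf x^K\|-w_K)_+=(a_K)_+$. So (5) gives $\|\mathbf x^G\|=\|\mathbf a_+\|=(m_G)_+$.

Next, $\|\mathbf v^K\|=\min(w_K,(m_K)_+)$ and $D_K=(-m_K)_+$ by induction. Therefore

$$D_G=\min_K\big(w_K-\|\mathbf v^K\|+D_K\big)=\min_K\,(w_K-m_K)_+=\big(-\max_Ka_K\big)_+=(-m_G)_+,$$

where the last step is again (5).

Finally, $\mathbf z_G-\mathbf x^G=\sum_{K\subset G}\mathbf v^K$ lies in $\mathcal C_G$, and its distance from $\mathbf z_G$ is $(m_G)_+$. By Lemma 2 it is the nearest point of $\mathcal C_G$ to $\mathbf z_G$, so $\mathbf x^G=\mathbf S_G(\mathbf z)$. ∎
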